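# The Size of Controller Tables with Inductive Proofs: Exact Asymptotics for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A look-up table for a reach-avoid problem can carry its own correctness proof: each cell stores an input and a rank, and the rank never rises and must fall within $k$ steps. We ask how many cells such a table needs. We consider a controllable linear system whose state matrix $A$ is not nilpotent, a full-dimensional compact initial set that can be steered to the origin with a safety margin, and a strictly controlled invariant goal of size $\varepsilon$ around the origin. For each fixed $k$, the least number of cells, with no restriction on their shape, is $(c_k(A)+o(1))\log(1/\varepsilon)$. We give an entropy formula for $c_k(A)$, which involves neither the input matrix nor the obstacles. It has a closed form for $k=1$, and for every $k$ when the eigenvalues avoid a finite set depending on $k$. As $k$ grows, $c_k(A)$ has order $1/\log k$ if some eigenvalue is a root of unity, and order $1/k$ otherwise.

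## I. Introduction

A ranking function proves that a system makes progress by assigning to each state a natural number that keeps decreasing. In the synthesis method of Huang, Wang, Mitra, Dullerud and Chaudhuri [1], the controller and its ranking function are constant on the cells of one and the same partition, the *controller table*. The rank has to drop within $k$ steps, where $k$ is an induction parameter. For a simple example, take $k=1$ and

$$x_{t+1}=2x_t+u_t,\qquad \mathit{Init}=[-1,1],\qquad \mathit{Goal}=[-\varepsilon,\varepsilon]. \tag{1}$$

Once an interval has been ranked, a neighbouring interval of half its length can be mapped into it by a single input and given the next rank. Each new cell multiplies the ranked length by $3/2$, so about $\log(1/\varepsilon)/\log(3/2)$ cells suffice.

In [1] both the table and $k$ are supplied by the user. In this paper we ask how small the table can be, and how much is saved by raising $k$. We answer both questions as $\varepsilon\to0$ for controllable linear systems, under assumptions (A1)–(A4) of Section III. The least number of cells is asymptotic to $c_k(A)\log(1/\varepsilon)$, and we determine $c_k(A)$. For instance, if $A$ is $n\times n$ and has no eigenvalue inside the unit circle, then

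$$c_1(A)=\frac{n}{\log\left(1+1/|\det A|\right)},$$

whether the system has one input or $n$. For larger $k$ the answer depends on arithmetic properties of the eigenvalues. One consequence is that, for $k\ge16$ and small $\varepsilon$, the unstable system (1) needs fewer cells than the integrator $x_{t+1}=x_t+u_t$.

We count cells, that is, stored pairs of an input and a rank. As in the definition in [1], cells may have any shape. Those of our tables are built from finitely many boxes and the goal. They need not be convex, and we do not bound the cost of describing them.

The main difficulty is the upper bound. A table with $N$ cells has only $N$ adjustable inputs, yet its exponentially many input sequences must serve different initial states with little overlap. We choose the inputs at random. The difference between the effects of two sequences may then be confined to a proper subspace, so the usual transversality estimate is unavailable. We show that only invariant subspaces can obstruct the construction.

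Section III defines the problem. Section IV reduces tables to lists of inputs and proves the lower bound. Section V constructs matching tables and proves the main theorem. Section VI evaluates $c_k(A)$ and gives examples, and Section VII concludes.

## II. Related Work

The proof rules studied here are those of [1], where the table is fixed. Yuceel, Tchalakov and Mitra [2] learn small codebooks of control signals for invariance and certify them afterwards. That problem has no progress requirement.

The order $\log(1/\varepsilon)$ is familiar from logarithmic quantizers. Elia and Mitter [3] found the coarsest quantizer for which a single-input system has a quadratic Lyapunov function. Our certificate is instead constant on the cells of the controller, and we allow any number of inputs.

The closest results concern trade-offs between the number of quantization regions, the contraction achieved and the entrance time. Fagnani and Zampieri bound these for scalar systems with interval cells [4], by counting symbolic trajectories, and for single-input systems with controller memory [5]. Delvenne [6] allows cells that are not intervals and gives an optimal strategy for scalar systems with an integer eigenvalue. These works measure the time needed to reach the target. We constrain the form of the proof that the target is reached. To our knowledge, the resulting minimum has not been studied.

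Data-rate theory bounds the information transmitted per time step. The sum in our condition (6) is the known rate for exponential stabilization [7], and our lower bound adapts the volume argument of that theory. The additional task is to find how much usable information one cell can supply.

The second-moment argument in Section V follows the method of Peres and Solomyak [8], used for randomly perturbed self-affine sets by Jordan, Pollicott and Simon [9]. The perturbations in [9] have full-dimensional densities, while ours may be degenerate. Covering by random translates goes back to Rogers [10]. The function $\varphi$ in Section VI is an eigenvalue version of Falconer's singular value function [11].

## III. Preliminaries and Background

*Sets and Matrices.* We write $[m]=\{1,\dots,m\}$ and $a_+=\max(a,0)$. Logarithms are natural, and norms are $\infty$-norms. For a matrix $M$ and a subspace $S$ of its target space, $M\bmod S$ is $M$ followed by the quotient map.

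An invertible matrix $F$ is *nondegenerate* if no ratio of two distinct eigenvalues is a root of unity. In that case, passing from $F$ to $F^b$ keeps distinct eigenvalues distinct and preserves the sizes of Jordan blocks. The two minimal polynomials thus have the same degree, so the algebras of polynomials in the two matrices coincide:

$$\mathbb R[F^b]=\mathbb R[F]\qquad(b\ge1). \tag{2}$$

*Entropy and Exact Samples.* $H$ denotes Shannon entropy. Let $Y$ take at most $a$ values, with probabilities that are multiples of $1/J$. An *exact $J$-sample* of $Y$ is a uniformly chosen sequence of length $J$ with exactly these frequencies. The number of such sequences is at least

$$(J+1)^{-a}e^{JH(Y)} \tag{3}$$

by [12, Theorem 11.1.3]. By permutation invariance, applying a function $f$ to each term gives an exact $J$-sample of $f(Y)$.

*The Reach-Avoid Problem.* The system is $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathcal U$. The sets $\mathit{Init}$ and $\mathit{Safe}$ are fixed, and $\mathit{Goal}=\varepsilon G$. We write $\Lambda=\log(1/\varepsilon)$ and assume the following throughout.

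- **(A1)** $(A,B)$ is controllable and $A$ is not nilpotent.
- **(A2)** $\mathcal U$ and $\mathit{Safe}$ contain the origin in their interiors.
- **(A3)** $\mathit{Init}$ is compact and has nonempty interior. Each of its points can be steered to the origin, with inputs in $\mathcal U$, along a trajectory in $\operatorname{int}\mathit{Safe}$.
- **(A4)** $G$ is a compact neighbourhood of the origin, and for each $x\in G$ there is a vector $u$ with $Ax+Bu\in\operatorname{int}G$.

For example, $G$ may be a Lyapunov ellipsoid of any stabilizing linear feedback.

**Definition 1.** A *table* is a finite family of disjoint nonempty cells, each contained in $\mathit{Goal}$ or disjoint from it. Each cell $C$ has an input $\mathbf u(C)\in\mathcal U$ and a rank $V(C)\in\{0,1,2,\dots\}$. Let $\mathit{Inv}$ be the union of the cells, and let $\mathit{post}(x)=Ax+B\mathbf u(x)$. The table is *$k$-inductive* if it obeys these rules:

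> R1: $\mathit{Init}\subseteq\mathit{Inv}$.
>
> R2: $\mathit{post}(\mathit{Inv})\subseteq\mathit{Inv}$.
>
> R3: $\mathit{Inv}\subseteq\mathit{Safe}$.
>
> R4: $V(C)=0$ if and only if $C\subseteq\mathit{Goal}$.
>
> R5: $V(\mathit{post}(x))\le V(x)$ for $x\in\mathit{Inv}$.
>
> R6: $V(\mathit{post}^k(x))<V(x)$ for $x\in\mathit{Inv}\setminus\mathit{Goal}$.

We denote by $N_k(\varepsilon)$ the least number of cells in a $k$-inductive table.

These are the basic rules of [1] for a partition that respects the invariant and the goal. States outside $\mathit{Inv}$ are never visited, and we count no cells for them.

## IV. From Tables to Entropy Constraints

### A. Schedules

A *schedule* is a sequence of *levels* $r=1,\dots,L$, where level $r$ is a list of $m_r\ge1$ inputs $v_{r,1},\dots,v_{r,m_r}\in\mathcal U$. Its *size* is $\sum_r m_r$. A *run* $\mathbf w=(w^1,\dots,w^L)$ consists of one word $w^r$ over $[m_r]$ for each level, with $0\le|w^r|\le k$. The run applies the corresponding inputs in order. Its length is $|\mathbf w|=\sum_r|w^r|$.

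A schedule is *valid* if every initial state has a run that ends in $\mathit{Goal}$. It is *strictly valid* if the run can be chosen to stay in $\operatorname{int}\mathit{Safe}$ and to end in $\operatorname{int}\mathit{Goal}$.

**Lemma 2.** *There is a constant $\kappa_0$ such that the following hold for all small $\varepsilon$.*

1. *A $k$-inductive table with $N$ cells yields a valid schedule of size at most $N$.*
2. *A strictly valid schedule of size $N$ yields a $k$-inductive table with at most $N+\kappa_0$ cells. This table still obeys R1–R6 after any sufficiently small uniform perturbation of the dynamics.*

*Proof.* For the first part, make one level for each positive rank, in decreasing order, listing the inputs of the cells of that rank. By R5 and R6, a trajectory visits ranks in decreasing order and spends at most $k$ steps at each positive rank.

For the second part, (A4) and compactness give closed boxes $P_1,\dots,P_{\kappa_0}$ covering $G$, and vectors $v_i$ with $AP_i+Bv_i\subseteq\operatorname{int}G$. The cells of rank zero are the nonempty sets $\varepsilon\big((G\cap P_i)\setminus\bigcup_{j<i}P_j\big)$, with inputs $\varepsilon v_i$. For small $\varepsilon$ these inputs lie in $\mathcal U$, and $\mathit{Goal}\subseteq\mathit{Safe}$.

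For each $x_0\in\mathit{Init}$, take a run as in the definition of strict validity, with inputs $u_t$ and states $x_0,\dots,x_T$. Working backwards, choose closed boxes $Q_t\subseteq\mathit{Safe}$ with $x_t\in\operatorname{int}Q_t$ such that

$$Q_T\subseteq\mathit{Goal},\qquad AQ_t+Bu_t\subseteq\operatorname{int}Q_{t+1}.$$

Keep finitely many of these chains of boxes, whose first boxes cover $\mathit{Init}$. For $t<T$, label $Q_t$ by $(r,j,a)$ if step $t$ executes the $j$th letter of $w^r$ and that letter is $a$.

Give each covered point outside $\mathit{Goal}$ the lexicographically largest label of a box containing it. The points with labels $(r,\cdot,a)$, if there are any, form one cell, with input $v_{r,a}$ and rank $L+1-r$.

A point labelled $(r,j,a)$ moves into the next box of a chain that supplied its label. Its successor therefore lies in $\mathit{Goal}$ or has a label with $(r',j')>(r,j)$. Since $1\le j\le k$, rules R1–R6 follow. The dynamics entered only through finitely many inclusions of compact sets in open sets, and these survive small perturbations. ∎

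### B. The Table Rate

Different words can have the same effect whatever inputs their letters stand for. For a word $w=w_1\cdots w_j$ over $[m]$ and a letter $a$, let

$$p_{w,a}(z)=\sum_{t:\,w_t=a}z^{\,j-t}.\qquad\text{Then}\quad z^{|w|}=1+(z-1)\sum_a p_{w,a}(z). \tag{4}$$

With $t_r=\sum_{r'>r}|w^{r'}|$, the run $\mathbf w$ sends $x$ to

$$A^{|\mathbf w|}x+\sum_{r,a}A^{t_r}p_{w^r,a}(A)Bv_{r,a}\;=\;A^{|\mathbf w|}x+M(\mathbf w)v. \tag{5}$$

Here $v$ stacks all the inputs of the schedule, and the matrix $M(\mathbf w)$ does not depend on $v$.

Let $\mathcal D$ be the finite set of monic nonconstant real divisors $g$ of the minimal polynomial of $A$ with $g(0)\ne0$. It is nonempty by (A1). For $g\in\mathcal D$, put

$$[w]_g=(p_{w,a}\bmod g)_{a\in[m]}.$$

The map induced by $A$ on $\mathbb R^n/\operatorname{range}g(A)$ has minimal polynomial $g$. Let $\operatorname{sp}(g)$ be its multiset of eigenvalues. For a single-input system, these are just the roots of $g$.

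**Lemma 3.** *Let $S$ be an $A$-invariant subspace such that the induced map $A_S$ on $\mathbb R^n/S$ has minimal polynomial $g\in\mathcal D$. For fixed level sizes, $M(\mathbf w)\bmod S$ and $([w^r]_g)_{r\le L}$ determine each other. They also determine $A_S^{|\mathbf w|}$.*

*Proof.* Let $f$ be a polynomial. If $f(A)B$ has range in $S$, then so does $f(A)A^iB$ for every $i$. By controllability, $f(A)B$ therefore has range in $S$ exactly when $f(A)$ does, that is, when $g$ divides $f$. So $M(\mathbf w)\bmod S$ carries the same information as the residues of the polynomials $z^{t_r}p_{w^r,a}$ modulo $g$.

Now $t_L=0$, $z$ is invertible modulo $g$, and $[w^r]_g$ determines $z^{|w^r|}\bmod g$ by (4). All claims follow by downward induction on $r$. ∎

**Definition 4.** A *level law* is a finitely supported distribution of a pair $(m,W)$, where $m\ge1$ and $W$ is a word over $[m]$ of length at most $k$. It *sustains* $\beta>0$ if

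$$H([W]_g\mid m)\;\ge\sum_{\lambda\in\operatorname{sp}(g)}\big(\beta+\mathbb E|W|\log|\lambda|\big)_+\qquad\text{for all }g\in\mathcal D. \tag{6}$$

The *table rate* $c_k(A)$ is the infimum of $\mathbb Em/\beta$ over all level laws and all $\beta$ that they sustain.

Informally, one rank costs $\mathbb Em$ cells and shrinks the state by the factor $e^{-\beta}$. The rate is finite. To see this, take $m=1$, and let $W$ have one letter with a small probability $\tau$ and be empty otherwise. The left side of (6) is then at least $\tau\log(1/\tau)$, so this law sustains $\beta=\tau$.

### C. The Lower Bound

**Lemma 5.** *There is a constant $\kappa_1$, independent of $k$, such that $N_k(\varepsilon)\ge c_k(A)(\Lambda-\kappa_1)$ for all small $\varepsilon$.*

*Proof.* By Lemma 2, it suffices to bound the size $N$ of a valid schedule. Let $X$ be uniform on a box inside $\mathit{Init}$. Let $\mathbf W$ be the first run, in some fixed order, that takes $X$ to $\mathit{Goal}$, and let $T=|\mathbf W|$. Fix $g\in\mathcal D$, and put $S=\operatorname{range}g(A)$ and $Y=([W^r]_g)_{r\le L}$.

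Consider a value $y$ of $Y$, and a length $t$ that occurs with it. By Lemma 3, all runs with $Y=y$ induce the same affine map on $\mathbb R^n/S$, with linear part $A_S^t$. Factor out, in addition, the generalized eigenspaces with $|\lambda|^t\le\varepsilon$.

In the resulting quotient, the image of $X$ has a bounded density. On the event $Y=y$, this image lies in a set of volume $O\big(\prod\varepsilon|\lambda|^{-t}\big)$, where the product is over the remaining eigenvalues. Only finitely many quotients arise. Hence, for a constant $\kappa_1\ge0$,

$$-\log\Pr(Y=y)\ \ge\sum_{\lambda\in\operatorname{sp}(g)}(\Lambda+t\log|\lambda|)_+-\kappa_1 .$$

Take expectations and apply Jensen's inequality. Since also $H(Y)\ge0$, we obtain

$$\sum_r H([W^r]_g)\ \ge\ H(Y)\ \ge\sum_{\lambda\in\operatorname{sp}(g)}\big(\Lambda-\kappa_1+\mathbb ET\log|\lambda|\big)_+ .$$

Assume $\Lambda>\kappa_1$, which forces $L\ge1$. Choose $r$ uniformly in $[L]$, independently of $X$, and put $(m,W)=(m_r,W^r)$. Then $H([W]_g\mid m)\ge H([W]_g\mid r)$ and $\mathbb E|W|=\mathbb ET/L$. So this law sustains $(\Lambda-\kappa_1)/L$, while $\mathbb Em=N/L$. ∎

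## V. Construction of Optimal Tables

We first give a condition under which a set of random sums has positive volume. We then arrange levels into blocks that meet this condition, and finally turn positive volume into a schedule that serves every initial state.

### A. Random Sums with Degenerate Differences

We use Szemerédi's theorem [13]: for any $\delta>0$ and $d$, and all large $J$, every subset of $[J]$ with at least $\delta J$ elements contains a $d$-term arithmetic progression.

For an $F$-invariant subspace $S\subseteq\mathbb R^d$, let $\Delta(S)$ be the absolute determinant of the map induced by $F$ on $\mathbb R^d/S$. We set $\Delta(\mathbb R^d)=1$.

**Lemma 6.** *Let $F$ be a nondegenerate $d\times d$ matrix whose eigenvalues all have modulus greater than one. Let $M$ be a random $d\times\nu$ matrix, taking values in a finite set $\mathcal M$ with rational probabilities. Suppose that*

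$$H(M\bmod S)\ge1+\log\Delta(S)\quad\text{for every $F$-invariant }S\ne\mathbb R^d. \tag{7}$$

*Then there are $\xi_1,\xi_2,\ldots\in[-1,1]^\nu$ for which the compact set*

$$K=\Big\{\sum_{j\ge1}F^{-j}M_j\xi_j:\ M_j\in\mathcal M\Big\}$$

*has positive volume.*

*Proof.* **Step 1: one group of terms.** Let $(M_j)$ and $(M'_j)$ be independent exact $J$-samples of $M$. Put

$$D=\big[F^{-1}(M_1-M_1'),\ \dots,\ F^{-J}(M_J-M'_J)\big],$$

and let $R$ be the largest $F$-invariant subspace of $\operatorname{range}D$. We claim that, for a suitable $J$,

$$\Pr(R\subseteq S)\le\tfrac12\Delta(S)^{-J}\quad\text{for every $F$-invariant }S\ne\mathbb R^d. \tag{8}$$

Fix a small $\delta>0$ and take $J$ large. Suppose that a matrix $Q$ occurs as $M_j-M'_j$ for at least $\delta J$ indices. These indices contain a $d$-term progression. By the Cayley–Hamilton theorem and (2), the powers $F^{-j}$ along this progression span $\mathbb R[F]$. So $\operatorname{range}D$ contains the invariant subspace generated by $\operatorname{range}Q$, and hence $\operatorname{range}Q\subseteq R$.

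Consequently, $R\subseteq S$ forces $M_j\equiv M'_j \pmod S$ for all but at most $\delta|\mathcal M|^2J$ indices. If $\delta$ is small enough in terms of $|\mathcal M|$, then at most $e^{J/2}$ sequences modulo $S$ are that close to a given one. By (3) and (7),

$$\Pr(R\subseteq S)\le e^{J/2}(J+1)^{|\mathcal M|}e^{-J}\Delta(S)^{-J}.$$

This proves (8) for large $J$, uniformly in $S$. We fix such a $J$.

**Step 2: all groups.** Form two independent infinite sequences $(M_j)$ and $(M'_j)$ by concatenating independent exact $J$-samples. Let $D_i$ and $R_i$ be the objects of Step 1 for group $i=0,1,\dots$, and put

$$S_i=R_0+\dots+R_i,\qquad \Gamma=\prod_{i\ge0}\Delta(S_i)^J.$$

The $S_i$ range over a finite set of invariant subspaces. By (8), they almost surely reach $\mathbb R^d$.

Consider one particular chain $(S_i)$ that first reaches $\mathbb R^d$ at index $t$. It requires $R_i\subseteq S_i$ for all $i<t$, so by (8) its probability is at most $2^{-t}/\Gamma$. A chain has at most $d$ strict increases, so there are $O((t+1)^d)$ such chains. Summing over $t$ gives $\mathbb E\Gamma<\infty$.

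**Step 3: a density bound.** Let the $\xi_j$ be uniform on $[-1,1]^\nu$, independent of each other and of the matrices. Put $X=\sum_jF^{-j}M_j\xi_j$ and $X'=\sum_jF^{-j}M'_j\xi_j$. Then $X-X'$ is the infinite matrix

$$\mathbf D=[D_0,\ F^{-J}D_1,\ F^{-2J}D_2,\ \dots]$$

applied to the vector $\xi$ of all the $\xi_j$. We show that $\mathbf D$ has a $d\times d$ minor of absolute value at least $c/\Gamma$, where $c>0$ is not random.

For each of the finitely many possible matrices $D$, fix a basis of its subspace $R$, and write each basis vector as a combination of the columns of $D$. Now choose $e_1,\dots,e_d$, with $e_l$ taken from the fixed basis of some $R_{i_l}$, so that for each $i$ the vectors with $i_l\le i$ form a basis of $S_i$.

In the basis $(e_l)$, the matrix with columns $F^{-i_lJ}e_l$ is block triangular. Its diagonal blocks represent $F^{-iJ}$ on $S_i/S_{i-1}$, where $S_{-1}=0$. Also, $\Delta(S_i)$ is the product of the absolute determinants of $F$ on $S_{i'}/S_{i'-1}$ over $i'>i$. Therefore

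$$\big|\det(F^{-i_1J}e_1,\dots,F^{-i_dJ}e_d)\big|=|\det(e_1,\dots,e_d)|\,/\,\Gamma .$$

The numerator on the right takes finitely many values, all positive. By multilinearity, the determinant on the left is a combination of boundedly many minors of $\mathbf D$, with bounded coefficients. This gives the required minor.

Condition on the matrices and on all coordinates of $\xi$ except the $d$ that belong to this minor. Then $X-X'$ has density at most $\Gamma/c$. By Step 2,

$$\Pr(|X-X'|\le\alpha)=O(\alpha^d)\qquad(\alpha\to0). \tag{9}$$

**Step 4: positive volume.** For fixed $\xi$, let $n_\alpha$ be the number of cubes of the grid of side $\alpha$ that meet $K$. Given $\xi$, the points $X,X'\in K$ are independent and identically distributed. The Cauchy–Schwarz inequality gives $\Pr(|X-X'|\le\alpha\mid\xi)\ge1/n_\alpha$.

If the compact set $K$ has volume zero, then $n_\alpha\alpha^d\to0$. If this happened for every $\xi$, Fatou's lemma would contradict (9). ∎

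### B. Blocks

Fix a level law that sustains $\beta$, and put $\tau=\mathbb E|W|$. Condition (6) forces $\tau>0$. Choose $0<\gamma<\beta/\tau$ so that no eigenvalue of $A$ has modulus $e^{-\gamma}$.

Write $\mathbb R^n=E\oplus E'$, where $E$ is the sum of the generalized eigenspaces with $|\lambda|>e^{-\gamma}$ and $E'$ is the sum of the others. Let $\pi$ be the projection onto $E$ along $E'$, and let $\bar A=A|_E$. We identify $E$ with $\mathbb R^d$.

**Lemma 7.** *For every $\delta>0$ there are level sizes with sum $N_0$, and a random run $\mathbf W$ on them with a constant length $\ell\ge1$, such that $N_0/\ell\le\mathbb Em/\tau+\delta$. If $d\ge1$, they can be chosen so that $F=(e^\gamma\bar A)^\ell$ and $M=\pi M(\mathbf W)$ satisfy the hypotheses of Lemma 6.*

*Proof.* Let $S\ne E$ be an $\bar A$-invariant subspace of $E$. Let $g$ be the minimal polynomial of $\bar A$ on $E/S$, and let $\chi(S)$ be the sum of $\gamma+\log|\lambda|$ over its eigenvalues there. These eigenvalues form a nonempty sub-multiset of $\operatorname{sp}(g)$, so (6) gives

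$$H([W]_g\mid m)>\tau\chi(S). \tag{10}$$

Only finitely many pairs $(g,\chi(S))$ occur. We may therefore perturb the law so that its probabilities are rational, (10) still holds, and $\mathbb Em/\tau$ changes by less than $\delta/2$. In the rest of this proof we use the perturbed law.

Let $\omega\ge1$ be a common multiple of the orders of all roots of unity that are ratios of eigenvalues of $\bar A$. Then $\bar A^\omega$ is nondegenerate.

Let $q$ be a large common denominator of the probabilities. For each size $\mu$ in the support, take $q\Pr(m=\mu)$ levels of that size. Let their words be an exact sample of $W$ given $m=\mu$, independently for different $\mu$. The total size is $q\,\mathbb Em$, and the total length is exactly $q\tau$. Append fewer than $\omega$ levels of size one, each with a one-letter word, so that the total length $\ell_0$ is congruent to $1$ modulo $\omega$.

Call this run $\mathbf W_0$, and put $h(S)=H(\pi M(\mathbf W_0)\bmod S)$ for any subspace $S$ of $E$. For $\bar A$-invariant $S\ne E$, apply Lemma 3 to $S\oplus E'$. Together with (3) and (10), it shows that for large $q$

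$$h(S)\ \ge\ qH([W]_g\mid m)-O(\log q)\ \ge\ \ell_0\chi(S)+d. \tag{11}$$

Let $\mathbf W$ consist of $\omega$ independent copies of $\mathbf W_0$, on successive copies of these levels. Then $\ell=\omega\ell_0$, and $N_0/\ell\le(q\,\mathbb Em+\omega)/(q\tau)$ is as required for large $q$. The matrix $F$ is nondegenerate, and its eigenvalues have modulus greater than one.

It remains to prove (7). By (2), the $F$-invariant subspaces are the $\bar A^\omega$-invariant ones, which need not be $\bar A$-invariant. For such a subspace $S$, independence and $\ell_0\equiv1\pmod\omega$ give

$$H(M\bmod S)=\sum_{i=0}^{\omega-1}h(\bar A^{-i\ell_0}S)=\sum_{i=0}^{\omega-1}h(\bar A^{-i}S).$$

On the $F$-invariant subspaces, define

$$f(S)=H(M\bmod S)-\log\Delta(S)-\dim(E/S).$$

This function takes finitely many values, and $f(\bar AS)=f(S)$. It also satisfies

$$f(S\cap S')+f(S+S')\le f(S)+f(S').$$

Indeed, the last two terms of $f$ satisfy this with equality. For the entropy term, $M\bmod(S\cap S')$ is equivalent to the pair $(M\bmod S,\,M\bmod S')$, and $M\bmod(S+S')$ is a function of either member of the pair.

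It follows that an intersection of minimizers of $f$ is a minimizer. If $S$ is a minimizer, then so is $\bigcap_{i=0}^{\omega-1}\bar A^iS$, which is $\bar A$-invariant. On $\bar A$-invariant subspaces we have $f\ge0$, by (11) and $f(E)=0$. Hence $f\ge0$ everywhere, which implies (7). ∎

### C. The Size of the Smallest Table

**Theorem 8.** *Under (A1)–(A4), for every $k\ge1$,*

$$\lim_{\varepsilon\to0}\frac{N_k(\varepsilon)}{\log(1/\varepsilon)}=c_k(A).$$

*This rate is attained by tables that tolerate sufficiently small perturbations of the dynamics, with a tolerance that depends on $\varepsilon$.*

*Proof.* Lemma 5 gives the lower bound. For the upper bound, take a law that sustains $\beta$, a number $\gamma$ as above, a block from Lemma 7, and $(\xi_j)$ and $K$ from Lemma 6. Put

$$\rho=e^{-\gamma\ell},\qquad b=\lceil\Lambda/(\gamma\ell)\rceil,$$

so that $\rho^b\le\varepsilon$. We build a strictly valid schedule in three stages, described in reverse order. A small number $\eta>0$, independent of $\varepsilon$, is fixed along the way. If $d=0$, we take $\xi_j=0$, omit the second stage, and let $\Omega$ below be the open ball of radius $\eta$.

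**Third stage.** Use $b$ copies of the block, and let the stacked inputs of copy $j$ be $\eta\rho^j\xi_j$. Write the state after $j$ copies as $\eta\rho^jy_j$. By (5), running $\mathbf w_j$ in copy $j$ gives

$$y_j=\rho^{-1}A^\ell y_{j-1}+M(\mathbf w_j)\xi_j .$$

Suppose that $y_0=O(1)$ and

$$\operatorname{dist}(\pi y_0,-K)\le\|F\|^{-b}. \tag{12}$$

Write $\pi y_0=e-\sum_iF^{-i}M_i\xi_i$ with $|e|\le\|F\|^{-b}$. Choose runs of length $\ell$ with $\pi M(\mathbf w_j)=M_j$. Then

$$\pi y_j=F^je-\sum_{i>j}F^{j-i}M_i\xi_i=O(1)\qquad(j\le b).$$

The $E'$-component of $y_j$ is also $O(1)$, because $\rho^{-1}A^\ell$ has spectral radius below one on $E'$. Thus all inputs and states of this stage, including the states inside blocks, are $O(\eta)$. The final state is $O(\eta\varepsilon)$. The implied constants do not depend on $\eta$ or $\varepsilon$.

**Second stage.** This stage arranges (12). Fix $\theta\in(0,1)$. By Lebesgue's density theorem there are $z_0\in-K$ and $0<\alpha\le1$ such that

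$$\operatorname{vol}\big((z_0+[-2\alpha,2\alpha]^d)\setminus(-K)\big)\le\theta(2\alpha)^d .$$

Draw $\zeta_1,\dots,\zeta_\sigma$ independently and uniformly from $z_0+[-\alpha,\alpha]^d$. For a fixed $z\in[-\alpha,\alpha]^d$, the probability that no $z+\zeta_i$ lies in $-K$ is at most $\theta^\sigma$. The cube $[-\alpha,\alpha]^d$ has a $\|F\|^{-b}$-net with at most $(2\|F\|^b)^d$ points. Take

$$\sigma=1+\left\lfloor\frac{d\log(2\|F\|^b)}{\log(1/\theta)}\right\rfloor .$$

By the union bound, we can fix the $\zeta_i$ so that every $z$ in the cube has some $z+\zeta_i$ within $\|F\|^{-b}$ of $-K$.

By controllability, for each $i$ there are $n$ inputs of size $O(\eta)$ that send every $x$ to $A^nx+\eta\zeta_i$. Store these inputs in $n$ levels of size $\sigma$. Let

$$\Omega=\{x:\ |x|<\eta,\ |\pi A^nx|<\eta\alpha\}.$$

From any $x\in\Omega$, some run of these levels passes through states of size $O(\eta)$ and ends at a point $\eta y_0$, where $y_0=O(1)$ satisfies (12).

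Now fix $\eta$ so small that all inputs of the last two stages lie in $\mathcal U$, all the states just described lie in $\operatorname{int}\mathit{Safe}$, and the final state lies in $\operatorname{int}(\varepsilon G)$.

**First stage.** The set $\Omega$ is an open neighbourhood of the origin and does not depend on $\varepsilon$. By (A3), continuity and compactness, finitely many input sequences suffice to steer every initial state into $\Omega$ within $\operatorname{int}\mathit{Safe}$. List these sequences one after another, with one input per level. A run can execute any one of them and skip the rest.

The whole schedule has size $O(1)+n\sigma+bN_0$. By Lemma 2,

$$\limsup_{\varepsilon\to0}\frac{N_k(\varepsilon)}{\Lambda}\le\frac1{\gamma\ell}\left(N_0+\frac{nd\log\|F\|}{\log(1/\theta)}\right),$$

where the last term is absent if $d=0$. Let $\theta\to0$, then $\delta\to0$ in Lemma 7, and then $\gamma\to\beta/\tau$. The bound becomes $\mathbb Em/\beta$, and taking the infimum gives $c_k(A)$. The tolerance to perturbations comes from Lemma 2. ∎

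## VI. Evaluating the Rate

### A. A Closed Form

Let $\lambda_1,\dots,\lambda_{n'}$ be the nonzero eigenvalues of $A$, with multiplicity, in order of decreasing modulus. Define $\varphi$ on $[0,n']$ by $\varphi(0)=1$ and $\varphi(i)=|\lambda_1\cdots\lambda_i|$, with $\log\varphi$ linear between integers. Then $\log\varphi$ is concave.

Call $A$ *$k$-resonant* if some $\lambda_i$ is a root of a nonzero polynomial of degree less than $k$ with coefficients in $\{-1,0,1\}$. For each $k$ there are finitely many such roots. No matrix is $1$-resonant.

**Theorem 9.** *Let $Z_m(s)=\sum_{j=0}^k(m/\varphi(s))^j$. Then*

$$c_k(A)\ \ge\ \sup_{0<s\le n'}\ \min_{m\ge1}\ \frac{sm}{\log Z_m(s)}\ >\ 0, \tag{13}$$

*and the first inequality is an equality unless $A$ is $k$-resonant. In particular,*

$$c_1(A)=\max_{0<s\le n'}\frac{s}{\log(1+1/\varphi(s))}.$$

*Proof.* Let $c^*$ be the supremum in (13). The minimum over $m$ exists and is positive because $\log Z_m(s)$ grows only logarithmically in $m$.

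For the largest $g\in\mathcal D$, the multiset $\operatorname{sp}(g)$ consists of all the $\lambda_i$. The right side of (6) then equals $\max_s\big(s\beta+\mathbb E|W|\log\varphi(s)\big)$. So (6) implies

$$H(W\mid m)-\mathbb E|W|\log\varphi(s)\ge s\beta\qquad(0\le s\le n'). \tag{14}$$

If $A$ is not $k$-resonant, then $w\mapsto[w]_g$ is injective for every $g\in\mathcal D$, and (14) is equivalent to (6).

For fixed $m$ and $s$, Gibbs' inequality shows that the largest possible left side of (14) is $\log\sum_w\varphi(s)^{-|w|}=\log Z_m(s)$. Hence any law that sustains $\beta$ satisfies

$$s\beta\le\mathbb E\log Z_m(s)\le\mathbb Em\cdot\max_{\mu\ge1}\frac{\log Z_\mu(s)}\mu .$$

This proves $c_k(A)\ge c^*$.

Conversely, let $c>c^*$. For each $s\in[0,n']$, some $m$ has $\log Z_m(s)>sm/c$. By compactness, the values $m\le m_0$ suffice for some $m_0$. On the simplex of laws with $m\le m_0$, consider

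$$H(W\mid m)-\mathbb E|W|\log\varphi(s)-s\,\mathbb Em/c .$$

This function is continuous, concave in the law and convex in $s$. For every $s$, some law makes it positive. By the minimax theorem for concave-convex functions on compact convex sets [14], a single law makes it nonnegative for all $s$. That law satisfies (14) with $\beta=\mathbb Em/c$. So $c_k(A)\le c$ when $A$ is not $k$-resonant.

For $k=1$ the minimum is attained at $m=1$, since $\log(1+mx)\le m\log(1+x)$. ∎

If all $|\lambda_i|\ge1$, then $\varphi$ is nondecreasing and the supremum is attained at $s=n'$. This gives the determinant formula of the Introduction. In general, fractional values of $s$ matter. For $k=1$ and eigenvalues $2$ and $2/5$, the ratio equals $1/\log(3/2)\approx2.47$ at both $s=1$ and $s=2$, but it exceeds $2.57$ at $s=3/2$.

### B. The Value of Deeper Induction

**Theorem 10.** *Fix $A$ and let $k\to\infty$. If no eigenvalue of $A$ is a root of unity, then $c_k(A)=\Theta(1/k)$. Otherwise $c_k(A)=\Theta(1/\log k)$.*

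*Proof.* *Lower bounds.* We have $\log Z_m(1)\le k\log(1+m/|\lambda_1|)\le km/|\lambda_1|$. So (13) gives $c_k(A)\ge|\lambda_1|/k$.

Suppose that some eigenvalue is a root of unity of order $\omega$, and let $g$ be its minimal polynomial over $\mathbb R$. Since $g$ divides $z^\omega-1$, the tuple $[w]_g$ takes at most $(k+1)^{\omega m}$ values. Then (6) gives $\beta\le\omega\,\mathbb Em\log(k+1)$, so

$$c_k(A)\ge\frac1{\omega\log(k+1)}. \tag{15}$$

*Upper bounds.* Suppose that $\lambda\ne0$ is not a root of unity. We claim that, for all large $b$, no nonzero polynomial with coefficients in $\{-1,0,1\}$ vanishes at $\lambda^b$. If $\lambda$ is not an algebraic integer, then neither is $\lambda^b$, and the claim follows. Otherwise, by Kronecker's theorem, $\lambda$ has a conjugate $\lambda'$ with $|\lambda'|>1$. For large $b$ we have $|\lambda'|^b\ge2$, whereas all roots of these polynomials have modulus below $2$.

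Choose $b$ large enough for all such eigenvalues, and divisible by the orders of all eigenvalues that are roots of unity. Choose $\mu\ge2$ with $\log\mu\ge\sum_i(1+\log|\lambda_i|)_+$. Use the alphabet $\{0,\dots,b-1\}\times[\mu]$, whose size $m=b\mu$ does not depend on $k$.

Let $W$ have length $k$. Its letter in position $t$ has first coordinate $(k-t)\bmod b$, and the second coordinates are independent and uniform. Each polynomial $p_{W,(i,a)}(z)$ is then $z^i$ times a polynomial in $z^b$ with coefficients $0$ and $1$.

If $g$ has a root that is not a root of unity, then $[W]_g$ determines $W$. Its entropy is $k\log\mu$, so (6) holds for this $g$ whenever $\beta\le k$. When no eigenvalue is a root of unity, this gives $c_k(A)\le m/k$.

If all roots of $g$ are roots of unity, then the right side of (6) is at most $n\beta$. Evaluating $p_{W,(0,1)}$ at a root of $g$ gives the number of occurrences of the letter $(0,1)$. This is a binomial variable whose atoms are $O(k^{-1/2})$, so $H([W]_g)\ge\frac12\log k-O(1)$. For large $k$, the law therefore sustains $\beta=(\log k)/(3n)$. ∎

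In both cases $c_k(A)\to0$. So if $k$ may grow as $\varepsilon\to0$, then $o(\log(1/\varepsilon))$ cells suffice. In this sense the logarithmic size is the cost of a proof with fixed induction depth.

### C. Examples

*Integrators and the Doubling Map.* For $A=I_n$, the tuple $[w]_{z-1}$ records only how often each letter occurs. It takes at most $(k+1)^m$ values, so $n\beta\le\mathbb Em\log(k+1)$. Equality is attained with $m=1$ and a uniformly distributed length. Thus

$$c_k(I_n)=\frac{n}{\log(k+1)}.$$

System (1) is never resonant. Theorem 9 gives $c_1=1/\log(3/2)$, so the table in the Introduction is asymptotically optimal. Taking $m=5$ gives $c_k\le5/(k\log(5/2))$. This is below the rate $1/\log(k+1)$ of the scalar integrator for all $k\ge16$.

*A Vehicle on a Line.* The double integrator $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ has $c_1=2/\log2$, the same as $I_2$. For large $k$ the two differ.

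Take $m=2$, and let the letter counts $n_1,n_2$ be independent and uniform on the integers in $[k/4,k/2]$. Given the counts, the derivative $p'_{W,1}(1)$ can take $n_1n_2+1$ values. Choose the order of the letters so that it is uniform on them. The entropies for $g=z-1$ and $g=(z-1)^2$ are then at least $2\log k-O(1)$ and $4\log k-O(1)$. So the law sustains $\beta=2\log k-O(1)$.

With (15), this gives $c_k(A)\sim1/\log k$, which is asymptotically half of $c_k(I_2)$. In the resonant case, the rate can therefore depend on the Jordan structure as well as on the eigenvalues.

*Oscillators.* Let $A$ be a plane rotation whose eigenvalue $\lambda$ is algebraic and not a root of unity. Let $\mathsf M$ be the Mahler measure of $\lambda$, and put $h=\log\min(2,\mathsf M)$. Breuillard and Varjú [15, Theorem 5 and (1.5)–(1.6)] show that the sums $\sum_{i<k}\pm\lambda^i$ take at most $e^{(h+o(1))k}$ values. They also show that, with independent fair signs, these sums have entropy at least $(ah-o(1))k$, for an absolute constant $a>0$.

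Here (6) reads $H\big((p_{W,j}(\lambda))_{j\in[m]}\mid m\big)\ge2\beta$. Apply the first estimate to each letter, and the second to uniform binary words of length $k$. This gives

$$\frac2h\le\liminf_{k\to\infty}k\,c_k(A)\le\limsup_{k\to\infty}k\,c_k(A)\le\frac4{ah}.$$

So these limits are bounded uniformly over all such rotations exactly when their Mahler measures are bounded away from $1$. That statement is Lehmer's conjecture for algebraic numbers on the unit circle.

## VII. Conclusion

Under (A1)–(A4), we determined to leading order the number of cells that a controller table needs in order to carry a $k$-step inductive proof. The rate depends only on $A$ and $k$. For large $k$, deeper induction saves a factor of order $k$, or only of order $\log k$ when an eigenvalue is a root of unity.

The lower bound applies to every class of cell shapes, but we have not determined the exact constant when each cell must be convex. Piecewise linear systems with several locations also remain open. There a controller may travel to a location where contraction costs fewer cells before it approaches the goal.
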